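# Close Calls and the Price of Non-Expansion: An Optimal Softmax Bellman Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Backup operators in reinforcement learning are usually designed to be non-expansions, yet the softmax operator, which is not one, often yields better policies. We determine how the expansion of an operator affects the amount of data it needs. Consider horizon $H$, and let $K\le H\log m$ be a soft count of the *close calls* among $m$ actions that a near-optimal agent meets. With operators of Lipschitz constant $1+\kappa$, the number of samples per state-action pair that is necessary and sufficient for an $\varepsilon$-optimal policy is, up to logarithmic factors,
$$
\frac{H^2}{\varepsilon^2}\Big(K+\min\{H,1/\kappa\}\Big).
$$
No minimum action gap is assumed. In particular, $(i)$ softmax averaged along a linear cooling ramp needs $H^2K/\varepsilon^2$ samples, which no algorithm can improve, and $(ii)$ every non-expansion needs $H^3/\varepsilon^2$ samples even when $K=1$. This includes max, and hence exact planning in the empirical model. The analysis also covers general zero-mean estimation errors, and it gives a cooling scheme for discounted Q-learning.

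## 1. Introduction

Dynamic programming repeatedly replaces a vector of action values by a single number. The max function is correct when these values are exact. When they are estimated, it overestimates, and the bias accumulates over the horizon. Since Littman & Szepesvári (1996), the standard requirement on a replacement has been non-expansion in the maximum norm. The mellowmax operator (Asadi & Littman, 2017) was introduced because softmax fails this requirement.

Song, Parr & Carin (2019) nevertheless found that softmax targets improve the policies learned by deep Q-networks, with exploration held fixed. They proved that softmax reduces the overestimation of one backup when all actions are equally good. That result does not imply a better policy, since lowering all values equally changes no decision. They left open the trade-off in choosing the temperature and the design of a cooling scheme.

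We answer these questions for sampled dynamic programming. A state can present a *tie*, where several actions are equally good, a *clear choice*, where the inferior actions are much worse, or a *close call*. Only close calls are statistically expensive. To avoid paying for the other two, an operator must behave like a mean at ties and like a max at clear choices. Passing from one behavior to the other requires a slope larger than one.

Our main result, Theorem 7, makes this quantitative with matching upper and lower bounds. It replaces the minimax rate $H^3/\varepsilon^2$ by $H^2K/\varepsilon^2$, and it shows that a Lipschitz constant of about $1+1/K$ is both necessary and sufficient for this gain.

Section 2 fixes the setting. Sections 3 and 4 give the operator, its performance bound and a cooling scheme. Section 5 explains the role of expansion, and Section 6 compares operators. Sections 7 and 8 cover related work and open questions. All proofs are in the Supplemental Material.

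## 2. Background and Notation

We consider a finite Markov decision process (MDP) with $m\ge2$ actions and known rewards $R(s,a)\in[0,1]$. Except in Section 4, the state space $\mathcal S$ is divided into stages $1,\dots,H$. Transitions lead to the next stage, and values after stage $H$ are zero.

We write $PV(s,a)$ and $\mathrm{Var}_{s,a}V$ for the mean and variance of $V$ under $P(\cdot|s,a)$. The action gap is $\Delta(s,a)=V^*(s)-Q^*(s,a)$. A Markov policy $\pi$ is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$ at every state.

The learner draws $N$ next states for each pair $(s,a)$, all independently, and forms the empirical kernel $\widehat P$. Given backup operators $B_s:\mathbb R^m\to\mathbb R$, it computes, from the last stage to the first,
$$
\widehat Q(s,a)=R(s,a)+\widehat P\widehat V(s,a),\qquad \widehat V(s)=B_s\big(\widehat Q(s,\cdot)\big).\tag{1}
$$
We say that the operators have *expansion at most $\kappa$* if
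$$
B_s(z,\dots,z)=z\ \text{ for all }z,\qquad |B_s(\mathbf x)-B_s(\mathbf y)|\le(1+\kappa)\|\mathbf x-\mathbf y\|_\infty .
$$
They may depend on $s$, $N$, $H$ and the target accuracy, but they are chosen before the MDP. Max and mellowmax have $\kappa=0$.

A policy is *order-preserving* if $\widehat Q(s,a)>\widehat Q(s,b)$ implies $\pi(a|s)\ge\pi(b|s)$. Greedy and softmax policies are examples.

**Notation.** The softmax distribution is $f_\tau(\mathbf x)_a\propto\exp(\tau x_a)$, and the softmax operator is $sm_\tau(\mathbf x)=f_\tau(\mathbf x)^T\mathbf x$. The letters $c$ and $C$ denote positive absolute constants, and $1/0=\infty$. For $\delta\in(0,1)$ we set $\iota=\log(4|\mathcal S|m/\delta)$.

## 3. The Cooled Softmax Bellman Operator

We average softmax as its inverse temperature rises linearly from $\alpha$ to $\beta$:
$$
cm_{\alpha,\beta}(\mathbf x)=\frac1{\beta-\alpha}\int_\alpha^\beta sm_\tau(\mathbf x)\,d\tau=\frac1{\beta-\alpha}\log\frac{\sum_a\exp(\beta x_a)}{\sum_a\exp(\alpha x_a)}.\tag{2}
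$$
The case $\alpha=0$ is mellowmax, and the limit $\beta\to\alpha$ is softmax. The right side of Eq. (2) is the soft mellowmax operator of Gan, Zhang & Tan (2021), with their $\omega=\beta-\alpha$.

Its performance depends on the following quantity.

**Definition 1.** For $\varepsilon>0$, let $A(s)=\{a:\Delta(s,a)\le\varepsilon/(16H)\}$. Let $u_s$ be uniform on $A(s)$, and let $\rho_s=f_{1/(4\varepsilon)}(Q^*(s,\cdot))$. The *closeness* of $s$ and the *number of close calls* are
$$
k(s)=-\log\rho_s(A(s)),\qquad K(\varepsilon)=\max_s\ \mathbb E_u\Big[\sum_t k(s_t)\ \Big|\ s_0=s\Big].
$$

We always have $0\le k(s)\le\log m$, and $k(s)=0$ when all actions tie. If every action outside $A(s)$ loses at least $g$, then
$$
k(s)\le m\exp\big(-g/(4\varepsilon)\big).\tag{3}
$$
For example, suppose that in expectation $u$ visits at most $n$ states with a gap between $\varepsilon/(16H)$ and $4\varepsilon\log(mH)$. Then $K(\varepsilon)\le n\log m+1$.

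The next lemma controls a single backup, whatever the gaps are.

**Lemma 2.** *Let $\alpha=1/(4\varepsilon)$, $\beta\ge3\alpha$ and $\lambda=8\beta$. Let $\mathbf x=Q^*(s,\cdot)+\mathbf e$ with $\|\mathbf e\|_\infty\le\varepsilon$. Put $\pi=f_\beta(\mathbf x)$ and $d=cm_{\alpha,\beta}(\mathbf x)-V^*(s)$. Then*

*$(I)$ for every $\mathbf z\in\mathbb R^m$,*
$$
d+\tfrac12\pi^T\Delta(s,\cdot)+\pi^T\mathbf z\le\frac1\lambda\log\sum_a\rho_s(a)\exp[\lambda(e_a+z_a)];
$$
*$(II)$ $d\ge u_s^T\mathbf e-\theta(s)$, where $\theta(s)=\dfrac{\varepsilon}{16H}+\dfrac{3k(s)}\beta$.*

Part $(I)$ has no additive error term, and its weights $\rho_s$ do not depend on the data. It can therefore be applied $H$ times inside an exponential moment without loss. Close calls enter only through the underestimation in part $(II)$.

### 3.1 Performance Bound

**Theorem 3.** *Let $\varepsilon\in(0,1]$, and run Eq. (1) with $cm_{\alpha,\beta}$, where*
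$$
\alpha=\frac1{4\varepsilon},\qquad\beta=\frac{\varepsilon N}{1280H^2}.
$$

*$(I)$ Suppose $N\ge CH^2(K(\varepsilon)+\iota)/\varepsilon^2$. With probability at least $1-\delta$, we have $\|\widehat Q-Q^*\|_\infty\le\varepsilon/4$ and the policy $\hat\pi(\cdot|s)=f_\beta(\widehat Q(s,\cdot))$ is $\varepsilon$-optimal. The operator has expansion at most $1280H^2/(N\varepsilon^2)$.*

*$(II)$ If instead $\alpha=0$ (mellowmax), part $(I)$ holds with $H\log m$ in place of $K(\varepsilon)$, and the expansion is zero.*

*$(III)$ Suppose all nonzero gaps are at least $g\in(0,1]$, and $N\ge CH^2\iota\log^2(mH)/g^2$. Run Eq. (1) with the plain operator $sm_\tau$ at $\tau=12\log(mH)/g$. With probability at least $1-\delta$, every greedy policy is optimal.*

The parameters in part $(I)$ require no knowledge of $K(\varepsilon)$. The start of the ramp is set by the target accuracy, and it suppresses clearly inferior actions. The end balances an overestimation of order $\beta H^2/N$ against an underestimation of order $K(\varepsilon)/\beta$.

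## 4. A Cooling Scheme for Q-learning

In this section the MDP is discounted, $H=1/(1-\gamma)$, and the sum in Definition 1 is discounted. Synchronous Q-learning starts from any table with entries in $[0,H]$. At each step it draws a fresh $s'\sim P(\cdot|s,a)$ for every pair and sets
$$
Q_{t+1}(s,a)=(1-\eta)Q_t(s,a)+\eta\big[R(s,a)+\gamma\,cm_{\alpha,\beta}(Q_t(s',\cdot))\big].
$$

Lemma 2 needs the error to be at most $1/(4\alpha)$, so we double $\alpha$ whenever the error bound has halved. Epoch $j=0,1,\dots$ lasts $n$ steps and uses
$$
\varepsilon_j=\frac{2H}{2^j},\qquad\eta=\frac{3H}n,\qquad\alpha_j=\frac1{4\varepsilon_j},\qquad\beta_j=\frac{\varepsilon_j}{2048\,\eta\,(H^2+H\varepsilon_j^2)}.
$$
We stop after the first epoch with $\varepsilon_j\le4\varepsilon$. The total number of steps is $T\le n\log_2(2H/\varepsilon)$.

**Theorem 4.** *Let $\varepsilon\in(0,1]$ and $\iota_T=\log(2|\mathcal S|mT/\delta)$. If*
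$$
n\ge CH^3\sup_{\varepsilon'\ge\varepsilon}\frac{K(\varepsilon')+\iota_T}{\varepsilon'^2},
$$
*then $\|Q_T-Q^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

Q-learning with max has worst-case complexity $H^4/\varepsilon^2$, while policy evaluation needs $H^3/\varepsilon^2$ (Li et al., 2024a). Up to logarithmic factors, Theorem 4 lies between these rates on every MDP, at a position set by the close calls.

## 5. Why Does Expansion Help?

### 5.1 Overestimation Does Not Accumulate

Song et al. (2019) model estimation error as additive noise. Lemma 2 extends their analysis from one backup with tied actions to $H$ backups with arbitrary action values.

**Theorem 5.** *Replace the first equation of (1) by $\widehat Q=R+P\widehat V+\xi$. Assume that, conditionally on all later stages, $\mathbb E\exp[t\,\xi(s,a)]\le\exp(t^2\sigma^2/2)$ for all real $t$. Use $cm_{\alpha,\beta}$ with $\alpha=1/(4\varepsilon)$ and $\beta=\varepsilon/(64H\sigma^2)$. If*
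$$
\varepsilon\ge C\sigma\sqrt{H\,(K(\varepsilon)+\iota)},
$$
*then with probability at least $1-\delta$, $\|\widehat Q-Q^*\|_\infty\le\varepsilon/4$ and $f_\beta(\widehat Q)$ is $\varepsilon$-optimal.*

Errors within a stage may be arbitrarily dependent, as they are when a well-specified linear model is fitted to fresh data. For comparison, take a chain with two tied actions and independent $\mathcal N(0,\sigma^2)$ errors. There max overestimates by $H\sigma/\sqrt\pi$ in expectation, while the error in Theorem 5 is of order $\sigma\sqrt{H\iota}$.

### 5.2 Close Calls and Non-Expansion Both Cost Samples

**Theorem 6.** *Let $H\ge8$, with at least five states per stage.*

*$(I)$ Let $\varepsilon\le H/128$ and $\log m\le K\le H\log m$. Suppose $N\le cH^2K/\varepsilon^2$. For every algorithm, there is an MDP with $K(\varepsilon)\le K$ on which its policy fails to be $\varepsilon$-optimal with probability at least $1/7$.*

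*$(II)$ Let $g\in(0,1]$. Fix operators with expansion at most $\kappa$, and any rule that returns an order-preserving policy. Suppose*
$$
N\le cH^2\big(1+\min\{H,1/\kappa\}\big)/g^2 .
$$
*There is an MDP whose nonzero gaps are all at least $g$, on which the policy loses at least $g/2$ with probability at least $1/4$.*

The proof of part $(II)$ first tests the operators on a deterministic chain of clear choices. If they pass, the Lipschitz condition prevents them from falling much below max near a tie, for about $1/\kappa$ stages. A chain of noisy ties then makes them overestimate enough to choose the wrong action.

## 6. A Comparison of Backup Operators

Let $N^*(K,\kappa)$ be the least $N$ for which some operators with expansion at most $\kappa$, together with an order-preserving policy rule, return an $\varepsilon$-optimal policy with probability at least $0.9$ on every MDP on $\mathcal S$ with $K(\varepsilon)\le K$.

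**Theorem 7.** *Let $H\ge8$, with at least five states per stage, and let $0<\varepsilon\le1/(16\log(mH))$. For all $1\le K\le H\log m$ and $\kappa\ge0$,*
$$
\frac{c}{\log^3(mH)}\ \le\ \frac{\varepsilon^2\,N^*(K,\kappa)}{H^2\big(K+\min\{H,1/\kappa\}\big)}\ \le\ C\log(|\mathcal S|m).
$$

**Table 1.** Samples per state-action pair on MDPs with at most $K$ close calls, up to logarithmic factors.

| Method | Lipschitz constant | Samples |
|---|---|---|
| Max, or any non-expansion | $1$ | at least $H^3/\varepsilon^2$ |
| Mellowmax, best tuning | $1$ | $H^3/\varepsilon^2$ |
| Best operator of expansion $\kappa$ | $1+\kappa$ | $H^2(K+\min\{H,1/\kappa\})/\varepsilon^2$ |
| Cooled softmax | $1+O(1/K)$ | $H^2K/\varepsilon^2$ |
| Any algorithm | – | at least $H^2K/\varepsilon^2$ |

When $K\ge\iota$, Theorems 3 and 6 show that the last two rows match up to an absolute constant. Note also that the usual sufficient condition for a contraction at effective horizon $H$, namely $(1-1/H)(1+\kappa)<1$, forces $\kappa=O(1/H)$. In this range Theorem 7 allows at most a logarithmic gain over $H^3/\varepsilon^2$.

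## 7. Related Work

Following Song et al. (2019), Pan et al. (2019) proved convergence when the inverse temperature tends to infinity. Gan et al. (2021) introduced the operator in Eq. (2). They proved a contraction property for very small $\alpha$, a deterministic error bound, and a one-step reduction of overestimation. These papers do not give a sample complexity advantage over max.

Whitehouse et al. (2025) observed that softmax is exact at ties and exponentially accurate at large gaps, and used this for asymptotic inference on optimal values. Lu et al. (2026) did so for a softmax Bellman equation. Thresholding has also been used to handle ties in inference (Chakraborty et al., 2010). Our concern is the learned policy and its dependence on the horizon.

The worst-case rate $H^3/\varepsilon^2$ is attained by model-based planning (Li et al., 2024b). With a minimum gap $g$, Wang, Cui & Du (2022) identify an optimal policy from about $H^3/g^2$ samples per relevant pair, under weaker coverage than ours. Theorem 3$(III)$ needs $H^2/g^2$. Zanette et al. (2019) obtain gap-dependent bounds through adaptive sampling. Kozuno et al. (2022) reach the discounted minimax rate by averaging across iterations.

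Our proofs borrow several ideas. The total variance argument is that of Azar, Munos & Kappen (2013). O'Donoghue (2021) propagates cumulant generating functions through Bellman equations. Rubin, Shamir & Tishby (2012) and Fox, Pakman & Tishby (2016) control noise by the divergence from a fixed reference policy, which charges for every clear choice. Lemma 2 uses a softmax of the unknown $Q^*$ as the reference instead. This adapts the localized priors of Catoni (2007), in a form with no error term to accumulate over stages.

## 8. Conclusion and Future Work

We have characterized the sample complexity of a backup operator by the close calls in the problem and the expansion allowed in the operator. Cooled softmax attains the optimum, and non-expansions can lose a factor of $H$, up to logarithms.

Several questions remain. We do not know whether a single temperature suffices when $K$ is large, or whether Theorem 4 is tight. Theorem 6$(II)$ does not cover methods with several value tables. Finally, our error models exclude the systematic approximation errors of deep networks.

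---

# Supplemental Material

## A1. Proof for a Single Backup

Let $\Lambda(\tau)=\log\sum_a\exp(\tau x_a)$. Then $\Lambda'(\tau)=sm_\tau(\mathbf x)$ and $\Lambda''\ge0$. Hence
$$
\mathrm{mean}(\mathbf x)\le sm_\alpha(\mathbf x)\le cm_{\alpha,\beta}(\mathbf x)\le\max(\mathbf x).
$$
Direct computation and integration by parts give
$$
\mathrm{KL}\big(f_\beta(\mathbf x)\|f_\alpha(\mathbf x)\big)=(\beta-\alpha)\big[sm_\beta(\mathbf x)-cm_{\alpha,\beta}(\mathbf x)\big]=\int_\alpha^\beta(\tau-\alpha)\Lambda''(\tau)\,d\tau.\tag{A1}
$$
We also use the Gibbs variational inequality
$$
\pi^T\mathbf z\le\mathrm{KL}(\pi\|p)+\log\mathbb E_p\exp(\mathbf z).\tag{A2}
$$
Finally, since $\exp(y)\le1+y+y^2$ on $[-1,1]$,
$$
\log\mathbb E\exp(Y)\le\mathrm{Var}\,Y\qquad\text{if }\mathbb EY=0\text{ and }|Y|\le1.\tag{A3}
$$

**Proof of Lemma 2.** Shift all values so that $V^*(s)=0$, and drop $s$ from the notation. Then $\mathbf x=\mathbf e-\Delta$, so $x_a\le\varepsilon$. Let $p=f_\alpha(\mathbf x)$ and $D=\mathrm{KL}(\pi\|p)$.

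$(i)$ *Upper bound.* We first show that
$$
\mathrm{KL}(\pi\|\rho)\le8D+\alpha\,\pi^T\Delta.\tag{A4}
$$
Define $y_a=\max\{x_a,-\varepsilon\}$, so that $x_a\le y_a\le e_a$ and $|y_a|\le\varepsilon$. Put $w_a=\alpha(y_a-p^T\mathbf y)$, so that $|w_a|\le1/2$. Since $\rho_a\propto p_a\exp(-\alpha e_a)$,
$$
\begin{aligned}
\mathrm{KL}(\pi\|\rho)&=D+\alpha\pi^T(\Delta+\mathbf x)+\log\mathbb E_p\exp(-\alpha\mathbf e)\\
&\le D+\alpha\pi^T\Delta+\pi^T\mathbf w+\log\mathbb E_p\exp(-\mathbf w)\\
&\le2D+\alpha\pi^T\Delta+2\alpha^2\,\mathrm{Var}_p(\mathbf y).
\end{aligned}
$$
The second line uses $\mathbf x\le\mathbf y\le\mathbf e$. The third uses Eqs. (A2) and (A3).

It remains to bound the variance. Let $p'=f_{3\alpha}(\mathbf x)$. By Eq. (A1), $D\ge\mathrm{KL}(p'\|p)$. Jensen's inequality then gives
$$
D\ge-2\log\sum_a\sqrt{p_ap'_a}\ge1-\Big(\sum_a\sqrt{p_ap'_a}\Big)^2=\frac{\mathrm{Var}_p(\exp(\alpha\mathbf x))}{\mathbb E_p\exp(2\alpha\mathbf x)}.
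$$
The denominator is at most $\exp(1/2)$. For every pair of actions,
$$
|\exp(\alpha x_a)-\exp(\alpha x_b)|\ge|\exp(\alpha y_a)-\exp(\alpha y_b)|\ge\alpha\exp(-1/4)\,|y_a-y_b|.
$$
A variance is half the mean squared difference of two independent draws. Therefore $\alpha^2\mathrm{Var}_p(\mathbf y)\le\exp(1)D\le3D$, which proves Eq. (A4).

By Eq. (A1), $d=\pi^T\mathbf e-\pi^T\Delta-D/(\beta-\alpha)$. Dividing Eq. (A4) by $\lambda=8\beta$, we obtain
$$
d+\tfrac12\pi^T\Delta+\pi^T\mathbf z\le\pi^T(\mathbf e+\mathbf z)-\mathrm{KL}(\pi\|\rho)/\lambda .
$$
Part $(I)$ now follows from Eq. (A2).

$(ii)$ *Lower bound.* Let $\mathbf x_A$ be the restriction of $\mathbf x$ to $A$. Dropping the terms outside $A$ from the numerator of Eq. (2) gives
$$
d\ge cm_{\alpha,\beta}(\mathbf x_A)+\frac{\log p(A)}{\beta-\alpha}\ge u^T\mathbf e-\frac\varepsilon{16H}+\frac{\log p(A)}{\beta-\alpha}.
$$
Since $\alpha\|\mathbf e\|_\infty\le1/4$, we have $p(A^c)/p(A)\le2\rho(A^c)/\rho(A)$. The inequality $\log(1+2t)\le2\log(1+t)$ then gives $-\log p(A)\le2k(s)$. Part $(II)$ follows from $\beta-\alpha\ge2\beta/3$. ∎

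## A2. Proofs for the Performance Bounds

The next lemma covers both settings, with $\gamma=1$ for a finite horizon.

**Lemma A1.** *The function $W=V^*(2H-V^*)$ takes values in $[0,H^2]$, and $W(s)\ge\gamma\,[PW(s,a)+\mathrm{Var}_{s,a}V^*]$ for all $(s,a)$.*

**Proof.** The map $z\mapsto z(2H-z)$ is increasing on $[0,H]$, and $V^*(s)\ge\gamma PV^*(s,a)$. Hence $W(s)\ge\gamma\,PV^*\,(2H-PV^*)=\gamma\,[PW+\mathrm{Var}_{s,a}V^*]$. ∎

**Proof of Theorem 3$(I)$.** For $C$ large enough, the hypothesis gives
$$
\beta\varepsilon\ge24\,(K(\varepsilon)+\iota).\tag{A5}
$$
In particular, $\beta\ge3\alpha$ and $\theta(s)\le\varepsilon$. Put $\lambda=8\beta$.

Let $G_h$ be the event that $|\widehat Q-Q^*|\le\varepsilon$ at all stages from $h$ to $H$, and let $G_{H+1}$ be the sure event. On $G_h$, Lemma 2$(II)$ and $cm_{\alpha,\beta}\le\max$ give $|\widehat V-V^*|\le2\varepsilon$ at stage $h$. Define
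$$
\begin{aligned}
X^+&=\widehat V-\tfrac12(V^*+V^{\hat\pi}),&X^-&=V^*-\widehat V,\\
Y^+&=\widehat Q-\tfrac12(Q^*+Q^{\hat\pi}),&Y^-&=Q^*-\widehat Q.
\end{aligned}
$$
For $s$ at stage $h$, put
$$
\phi^\pm(s)=\log\mathbb E\big[1_{G_h}\exp(\lambda X^\pm(s))\big],\qquad\psi^\pm(s,a)=\log\mathbb E\big[1_{G_{h+1}}\exp(\lambda Y^\pm(s,a))\big].
$$

$(i)$ *Backup step.* Apply Lemma 2 with $\mathbf z=\frac12(Q^*-Q^{\hat\pi})(s,\cdot)$. On $G_h$ it gives
$$
\exp(\lambda X^+(s))\le\sum_a\rho_s(a)\exp(\lambda Y^+(s,a)),\qquad X^-(s)\le u_s^TY^-(s,\cdot)+\theta(s).
$$
The weights $\rho_s$ and $u_s$ are deterministic, and $G_h\subseteq G_{h+1}$. Taking expectations, with Hölder's inequality for the second bound, we get
$$
\phi^+(s)\le\max_a\psi^+(s,a),\qquad\phi^-(s)\le u_s^T\psi^-(s,\cdot)+\lambda\theta(s).\tag{A6}
$$

$(ii)$ *Sampling step.* We have $Y^\pm=PX^\pm\pm\xi$, where $\xi=(\widehat P-P)\widehat V$. The samples of the later stages determine $G_{h+1}$, and they determine $\widehat V$ and $X^\pm$ at stage $h+1$. On $G_{h+1}$,
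$$
\mathrm{Var}_{s,a}\widehat V\le2\,\mathrm{Var}_{s,a}V^*+8\varepsilon^2.
$$
Also $\widehat V\in[0,H]$ and $\lambda H/N\le1$. Condition on the later stages and apply Eq. (A3) to each of the $N$ samples. Then apply Hölder's inequality with weights $P(\cdot|s,a)$. The result is
$$
\psi^\pm(s,a)\le P\phi^\pm(s,a)+\frac{\lambda^2}N\big(2\,\mathrm{Var}_{s,a}V^*+8\varepsilon^2\big).\tag{A7}
$$

$(iii)$ *Summation.* By Lemma A1, the expected sum of the last term of Eq. (A7) along any policy is at most
$$
\frac{\lambda^2}{N}(2H^2+8H\varepsilon^2)\le\frac{10\lambda^2H^2}N=\frac{\lambda\varepsilon}{16}.
$$
The expected sum of $\lambda\theta$ along $u$ is at most $\lambda\varepsilon/16+24K(\varepsilon)$. Backward induction in Eqs. (A6) and (A7) therefore gives
$$
\phi^\pm,\ \psi^\pm\le\lambda\varepsilon/8+24K(\varepsilon).
$$

$(iv)$ *Conclusion.* Consider the events $G_h\cap\{X^\pm(s)>\varepsilon/4\}$ and $G_{h+1}\cap\{Y^\pm(s,a)>\varepsilon/4\}$. By Markov's inequality and Eq. (A5), each has probability at most $\exp(-\beta\varepsilon+24K(\varepsilon))\le\exp(-\iota)$. There are at most $4|\mathcal S|m$ of them, so with probability at least $1-\delta$ none occurs.

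In that case, since $\widehat Q-Q^*\le Y^+$, the event $G_{h+1}$ implies $|\widehat Q-Q^*|\le\varepsilon/4$ at stage $h$, and hence implies $G_h$. Thus every $G_h$ holds, and
$$
V^*-V^{\hat\pi}=2(X^++X^-)\le\varepsilon .
$$

Finally, the gradient of $cm_{\alpha,\beta}$ is $(\beta f_\beta-\alpha f_\alpha)/(\beta-\alpha)$. Its $\ell_1$ norm is at most $1+2\alpha/(\beta-\alpha)\le1+1/(\beta\varepsilon)$, which is the claimed bound on the expansion. ∎

**Proof of Theorem 3$(II)$.** Let $\alpha=0$ and take $\rho_s$ uniform on all actions. Then $p=\rho$, so Eq. (A4) is immediate and Lemma 2$(I)$ holds. Since $cm_{0,\beta}\ge\max-(\log m)/\beta$, Lemma 2$(II)$ holds with $\log m$ in place of $k(s)$. The preceding proof applies, and the gradient has $\ell_1$ norm one. ∎

**Proof of Theorem 3$(III)$.** Put $\varepsilon=g/(48\log(mH))$, so that $\tau=\alpha$. Here $\beta$ and $\hat\pi$ are used only in the analysis. Lemma 2$(I)$ holds for $sm_\alpha$ because $sm_\alpha\le cm_{\alpha,\beta}$.

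For the lower bound, we use the notation of Section A1. The set $A$ is exactly the set of optimal actions. For $a\notin A$, let $t_a=\alpha\Delta_a\ge12\log(mH)$, and note that $p_a\le\exp(1/2-t_a)$. Then
$$
sm_\alpha(\mathbf x)\ge sm_\alpha(\mathbf x_A)-\sum_{a\notin A}p_a(\Delta_a+2\varepsilon)\ge u^T\mathbf e-\varepsilon\sum_{a\notin A}(4t_a+2)\exp(\tfrac12-t_a).
$$
For $t\ge12\log2$ we have $(4t+2)\exp(1/2-t)\le\exp(-t/12)/16$. So the last sum is at most $1/(16H)$, and Lemma 2$(II)$ holds with $k(s)=0$.

The proof of part $(I)$ now gives $\|\widehat Q-Q^*\|_\infty\le\varepsilon/4<g/2$. Hence every greedy action is optimal. ∎

**Proof of Theorem 5.** The hypothesis gives Eq. (A5). The last term of Eq. (A7) becomes $\lambda^2\sigma^2/2$, whose sum over $H$ stages is again $\lambda\varepsilon/16$. The other steps in the proof of Theorem 3$(I)$ are unchanged. ∎

**Proof of Theorem 4.** We have $K(\varepsilon_j)\le H\iota_T$, $\varepsilon_j\ge\varepsilon$ and $\varepsilon\le1$. Hence, for $C$ large enough, the hypothesis implies $\eta\le1$ and
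$$
\beta_j\varepsilon_j=\frac{n}{6144\,(H^3/\varepsilon_j^2+H^2)}\ge24\,(K(\varepsilon_j)+\iota_T)\qquad\text{in every epoch.}
$$
The initial error is at most $H=\varepsilon_0/2$. It therefore suffices to show that an epoch starting with error at most $\varepsilon_j/2$ ends with error at most $\varepsilon_j/4$, except with probability $\delta n/T$.

Fix such an epoch and condition on its initial table. Restart the clock, write $\varepsilon$ for $\varepsilon_j$, and put $\lambda=8\beta_j$ and $V_t(s)=cm_{\alpha_j,\beta_j}(Q_t(s,\cdot))$. Let $G_t$ be the event that $\|Q_i-Q^*\|_\infty\le\varepsilon$ for all $0\le i\le t$. Define
$$
\phi_t^\pm=\log\mathbb E\big[1_{G_t}\exp(\pm\lambda(V_t-V^*))\big],\qquad\psi_t^\pm=\log\mathbb E\big[1_{G_{t-1}}\exp(\pm\lambda(Q_t-Q^*))\big].
$$
Lemma 2 with $\mathbf z=0$ gives Eq. (A6) at each $t$. The update can be written as
$$
Q_{t+1}-Q^*=(1-\eta)(Q_t-Q^*)+\eta\gamma P(V_t-V^*)+\eta\gamma\,[V_t(s')-PV_t].
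$$
Since $\lambda\eta H\le1$, Eq. (A3) applies to the last term, conditionally on the past. Hölder's inequality, with weights $1-\eta$ and $\eta\gamma P(\cdot|s,a)$ of total at most one, then gives
$$
\psi_{t+1}^\pm\le(1-\eta)\psi_t^\pm+\eta\gamma P\phi_t^\pm+\lambda^2\eta^2\big(2\gamma\,\mathrm{Var}_{s,a}V^*+8\varepsilon^2\big).\tag{A8}
$$

Let $\Theta^+=0$ and $\Theta^-(s)=\mathbb E_u[\sum_t\gamma^t\theta(s_t)\mid s_0=s]$. Set
$$
w^\pm(s,a)=\lambda\gamma P\Theta^\pm(s,a)+\lambda^2\eta\,\big(2W(s)+8H\varepsilon^2\big).
$$
Then $0\le w^\pm\le3\lambda\varepsilon/32+24K(\varepsilon)$.

Suppose $\psi_t^\pm\le w^\pm+b$ for a constant $b\ge0$. By Eq. (A6),
$$
\phi_t^\pm\le\lambda\Theta^\pm+\lambda^2\eta(2W+8H\varepsilon^2)+b.
$$
Eq. (A8), Lemma A1 and $\gamma H+1=H$ then give $\psi_{t+1}^\pm\le w^\pm+(1-\eta/H)b$.

We may start with $b=\lambda\varepsilon/2$, and $(1-\eta/H)^n\le\exp(-3)\le1/16$. Therefore
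$$
\psi_t^\pm\le\tfrac{19}{32}\lambda\varepsilon+24K(\varepsilon)\quad(t<n),\qquad\psi_n^\pm\le\tfrac18\lambda\varepsilon+24K(\varepsilon).
$$
Apply Markov's inequality at level $\varepsilon$ for $1\le t<n$, and at level $\varepsilon/4$ for $t=n$. Each of these $2|\mathcal S|mn$ events, intersected with $G_{t-1}$, has probability at most $\exp(-\iota_T)$. If none occurs, every $G_t$ holds by induction, and the final error is at most $\varepsilon/4$. ∎

## A3. Proofs for the Lower Bounds

Put $v=H/4$. A *sink of value $z\in[0,H/2]$* is a deterministic path with one state per stage and identical actions. It pays $z$ in equal parts over the last $\lceil H/2\rceil$ stages.

In the constructions below, sinks are entered before payments begin, no other state pays a reward, and unused states lead to a sink under every action. Sink states have closeness zero. Since $B_s(z,\dots,z)=z$, Eq. (1) evaluates sinks exactly.

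**Proof of Theorem 6$(I)$.** Let $L=\lfloor\min\{K/\log m,\,H/4\}\rfloor$, so that $L\log m\ge K/8$. Put $r=1/(2L)$ and $z=128\varepsilon/H\le1$.

Take a chain $s_L,\dots,s_1$ that starts at stage one and ends in a sink of value $v$. At $s_i$, every action continues along the chain with probability $1-r$. Otherwise it exits to a sink of value $2v$ or $0$. The two exits are equally likely, except under one hidden action $a_i$, for which their conditional probabilities are $(1+z)/2$ and $(1-z)/2$. Every such MDP has $K(\varepsilon)\le L\log m\le K$.

Each $s_i$ is reached with probability at least $1/2$, and this probability does not depend on the policy. So the loss at $s_L$ is at least $zvM/4$, where
$$
M=\frac1L\sum_i\big(1-\hat\pi(a_i|s_i)\big).
$$

Draw the $a_i$ independently and uniformly. Fix $i$ and condition on the other hidden actions. Let $\mathbb E_0$ refer to the model with no hidden action at $s_i$, and let $\ell_a$ be the likelihood ratio of the model $a_i=a$ against it. For $c$ small enough, $Nrz^2\le(\log m)/16$. Therefore
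$$
\mathbb E_0(\ell_a-1)^2=(1+rz^2)^N-1\le m^{1/16}-1\le m/16.
$$
It follows that
$$
\mathbb E\,\hat\pi(a_i|s_i)\le\frac1m\mathbb E_0\max_a\ell_a\le\frac1m\Big(1+\sqrt{\textstyle\sum_a\mathbb E_0(\ell_a-1)^2}\Big)\le\frac1m+\frac14\le\frac34 .
$$
Hence $\mathbb EM\ge1/4$. Since $M\le1$, we get $\Pr(M>1/8)\ge1/7$. The same bound then holds for some fixed choice of hidden actions. On this event the loss exceeds $zv/32=\varepsilon$. ∎

**Proof of Theorem 6$(II)$.**

$(i)$ *Small samples.* Suppose $N\le H^2/(100g^2)$. At the initial state, let action 1 enter sinks $2v$ and $0$ with probabilities $(1+z)/2$ and $(1-z)/2$, where $z=\pm g/v$. Let the other actions enter sink $v$.

As $|z|\le1/2$, the two data distributions have divergence at most $3Nz^2\le0.48$. By Pinsker's inequality, their total variation distance is below $1/2$. So in one of the two MDPs, with probability at least $1/4$, the policy puts weight at least $1/2$ on actions with gap $g$.

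Now let $L=\lfloor\min\{H/4,\,1/(300\kappa)\}\rfloor$. If $L<1000$, the preceding case covers the claim for $c$ small enough. We may thus assume $L\ge1000$ and $N>H^2/(100g^2)$. Then $H\ge4000$ and, for $c$ small enough,
$$
100L\le N\le\frac{H^2L}{1600^2g^2},\qquad(1+\kappa)^L\le1.01.\tag{A9}
$$

Both MDPs below use the same chain of states $s_L,\dots,s_1$ at stages $2,\dots,L+1$, followed by a sink $s_0$. Put $D=100g$ and
$$
b_i(x,y)=B_{s_i}(v+x,\,v+y,\dots,v+y)-v .
$$
Each $b_i$ is $(1+\kappa)$-Lipschitz and satisfies $b_i(x,x)=x$.

$(ii)$ *A chain of clear choices.* Let $s_0$ have value $v+D$. Define
$$
w_0=D,\qquad w_i=\min\{b_i(w_{i-1},0),\ b_i(0,w_{i-1})\}.
$$
If the first term attains the minimum, let action 1 at $s_i$ continue to $s_{i-1}$, and let the other actions enter sink $v$. Otherwise exchange these roles. Then $\widehat V(s_i)=v+w_i$, while $V^*(s_i)=v+D$.

At the initial state, action 1 enters the chain and the other actions enter sink $v+D-g$. This MDP is deterministic, and its nonzero gaps are $g$ and $D$. If $w_L<D-g$, an order-preserving policy gives the optimal initial action probability at most $1/2$, and we are done.

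Assume from now on that $w_L\ge D-g$. From $|w_i|\le(1+\kappa)|w_{i-1}|$ and Eq. (A9), we get $D/2\le|w_i|\le2D$ for all $i$.

All $w_i$ are positive. Indeed, if $w_i<0$, comparison with the point $(w_i/2,w_i/2)$ gives $w_{i+1}\le\kappa|w_i|/2<D/2$. This forces $w_{i+1}<0$, and eventually $w_L<0$, a contradiction.

Let $|x|,|y|\le D/4$. Then $w_{i-1}-x\ge|y|$, so
$$
b_i(x,y)\ge b_i(w_{i-1},0)-(1+\kappa)(w_{i-1}-x)\ge x-(w_{i-1}-w_i)-3\kappa D.
$$
The same argument applies with the coordinates exchanged. With $l_i=w_{i-1}-w_i+3\kappa D$, we conclude that
$$
b_i(x,y)\ge\max\{x,y\}-l_i,\qquad\sum_{i=1}^Ll_i\le g+3\kappa LD\le2g.\tag{A10}
$$

$(iii)$ *A chain of ties.* Now let $s_0$ have value $v$, and put $r=1/(100L)$. At $s_i$, action 1 exits to each of the sinks $v\pm\mu$ with probability $r/2$, and otherwise continues to $s_{i-1}$. The other actions always continue. All actions on the chain have value $v$.

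At the initial state, action 1 enters sink $v+g$, and the other actions enter the chain. The only nonzero gap is $g$.

Record each sample of action 1 at $s_i$ as $+1$, $-1$ or $0$, according to whether it exits up, exits down or continues. Let $\zeta_i$ be the mean of these records, and let $q_i$ be the fraction that are nonzero. The $\zeta_i$ are independent, identically distributed and symmetric, with $\mathbb E\zeta_i^2=r/N$. Since $Nr\ge1$, we also have $\mathbb E\zeta_i^4\le4(r/N)^2$.

Write $\zeta_i^\pm$ for the positive and negative parts. Hölder's inequality gives
$$
\mathbb E\zeta_i^+\ge\frac{(\mathbb E\zeta_i^2)^{3/2}}{2(\mathbb E\zeta_i^4)^{1/2}}\ge\frac14\sqrt{r/N}.
$$
Choose $\mu=10g/(L\,\mathbb E\zeta_1^+)$. By Eq. (A9), $\mu\le400g\sqrt{N/L}\le v$, so both sinks exist.

The sums $U^\pm=\mu\sum_i\zeta_i^\pm$ have mean $10g$ and variance at most $8(10g)^2/L$. Also $\mathbb E\sum_iq_i=0.01$. By the inequalities of Chebyshev and Markov, with probability at least $1-400/L-0.1\ge1/2$,
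$$
8g\le U^\pm\le12g,\qquad\sum_iq_i\le0.1 .
$$

Work on this event, and let $d_i=\widehat V(s_i)-v$. Then $d_0=0$ and
$$
d_i=b_i\big((1-q_i)d_{i-1}+\mu\zeta_i,\ d_{i-1}\big).
$$
Thus $|d_i|\le(1+\kappa)(|d_{i-1}|+\mu|\zeta_i|)$. Both arguments of $b_i$ are therefore bounded in absolute value by $1.01(U^++U^-)\le25g=D/4$. Eq. (A10) applies and gives
$$
d_i\ge d_{i-1}+\mu\zeta_i^+-25g\,q_i-l_i .
$$
Summing over $i$ yields $d_L\ge8g-2.5g-2g>g$. The suboptimal initial actions thus have strictly larger estimates than the optimal one. An order-preserving policy loses at least $g/2$. ∎

**Proof of Theorem 7.**

$(i)$ *Upper bound.* Take $\delta=0.1$. If $\kappa\ge1/H$, apply Theorem 3$(I)$ with $N=\lceil CH^2(K+\iota+1/\kappa)/\varepsilon^2\rceil$, which also makes the expansion at most $\kappa$. If $\kappa<1/H$, apply Theorem 3$(II)$.

$(ii)$ *Lower bound.* Apply Theorem 6$(II)$ with $g=4\varepsilon\log(mH)\le1$. By Eq. (3), its MDPs have $K(\varepsilon)\le1$, and the loss $g/2$ exceeds $\varepsilon$. Therefore
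$$
N^*(K,\kappa)\ge\frac{cH^2\big(1+\min\{H,1/\kappa\}\big)}{\varepsilon^2\log^2(mH)} .
$$
This proves the claim when $K<\log m$. When $K\ge\log m$, Theorem 6$(I)$ also gives $N^*(K,\kappa)\ge cH^2K/\varepsilon^2$, and we average the two bounds. ∎
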